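# The Rate-Distortion Function of Model Merging for Arbitrary Task Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathak and Garg (2026) asked how well $T$ rank-$r$ task updates of radius $B$ can be merged into an $R$-bit model that is judged on its worst task. For independent task subspaces their bounds differ by a factor of order $T$. For overlapping subspaces they differ in the exponent. This paper closes both gaps. For every arrangement of task subspaces and every rate, the minimax distortion in excess of the best unquantized merge lies between
$$\tfrac1{137}B^2\,2^{-2R/m}\qquad\text{and}\qquad 12B^2\,2^{-2R/m}.$$
Here $m=d_{\rm eff}+(k-f)_+$, where $d_{\rm eff}$ is the dimension of the joint span, $k$ is the largest rank of a linear relation among the subspaces, and $f$ is the total dimension of the subspaces that take part in no relation.

For independent subspaces, $m=Tr$ and the constants improve to $1/3$ and $4$, both best possible. The exact exponent under Pathak and Garg's hard distribution is also determined, for independent and for shared subspaces. The second case settles their shared-$V$ problem.

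## 1 Introduction

**What does one more bit buy?** Model merging replaces several fine-tunes of a base model by a single set of weights. Part of the resulting loss comes from disagreement between tasks and survives at infinite precision. The rest comes from the storage budget. This paper determines the second part, up to absolute constants, in the quadratic model of Pathak and Garg (2026).

**The rate-distortion question.** Task $t$ has an update $\tau_t$ and a curvature $H_t\succeq0$ with range $V_t$, subject to $\tau_t^\top H_t\tau_t\le B^2$. A merged model $w$ costs $\max_t(w-\tau_t)^\top H_t(w-\tau_t)$. The minimum of this cost over $w$ is the *floor*, and the amount by which an $R$-bit model exceeds it is the *excess*.

For independent subspaces the floor is zero. There Pathak and Garg give a lower bound of order $B^22^{-2R/(Tr)}$ and an upper bound, averaged over a prior $P^\star$, that is larger by a factor of order $T$. Their Remark 5 asks whether this factor is real. Their Remark 6 asks for the exponent of the excess when the subspaces are shared.

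**Contributions.** Both answers depend on *relations*, the tuples $v_t\in V_t$ with $\sum_tv_t=0$. The integer $m$ in the abstract is defined from them in §3.

1. **A lower bound for every arrangement (Theorem 4).** For worst-case curvatures on the given subspaces, the minimax excess is at least $B^22^{-2R/m}/137$. The same exponent holds for each fixed choice of curvatures.

2. **A matching upper bound (Theorem 7).** A code with shared randomness has expected excess at most $12B^22^{-2R/m}$ on every admissible input. No condition is placed on $T$, the dimensions, the spectra or the rate.

3. **Optimal constants at zero floor (Theorems 4 and 7, Remark 8).** For independent subspaces, the minimax distortion is between $\frac13B^22^{-2R/(Tr)}$ and $4B^22^{-2R/(Tr)}$. The factor $T$ disappears.

4. **The exponent for Stiefel-random subspaces (Proposition 10).** Almost surely, $m=Tr$ if $Tr\le d$, and $m=d+\min(T-1,d)$ if $Tr>d$.

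5. **Exact exponents under $P^\star$ (Theorem 11).** For $2\le T\le r$ tasks on a shared subspace, the optimal mean excess is $\Theta(2^{-2R/(r+T-1)})$. The case $T>r$ is determined as well.

**A worked example.** Four independent rank-16 tasks have $m=64$. On one shared subspace they have $d_{\rm eff}=16$ but $m=19$. In general position in $\mathbb R^{63}$ they have $m=66$, so removing one ambient dimension makes the excess decay more slowly. For 100 independent tasks, the earlier upper constant $25T/3$ exceeds 800, while the constant here is 4.

**Scope and limitations.** All results concern quadratic losses with curvatures known to the decoder. The code that attains the absolute constant searches a random codebook. A deterministic scalar quantizer attains the same exponent in the independent, shared and Stiefel-random regimes, with a polynomial constant (Proposition 9).

**Paper organization.** §2 reviews earlier work and §3 fixes the model. §4 and §5 prove the two bounds. §6 specializes to the Stiefel and shared-$V$ regimes, and §7 describes what remains open.

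## 2 Related Work

**Limits on merging.** The model and the prior $P^\star$ are due to Pathak and Garg (2026), whose construction extends TurboQuant (Zandieh et al., 2025). For positive floors they propose a null-space split around the Chebyshev center. They report its exponent as $2/(d_{\rm eff}+|A|-1)$, where $A$ is the active set, and check this numerically. From a random-codebook experiment they infer that the optimal exponent is strictly larger. Their split motivates §5, and Theorem 11 shows that for $2\le T\le r$ on a shared subspace its exponent with $|A|=T$ cannot be improved. None of their results is used in the proofs below.

Cao et al. (2026) bound the worst-task floor by the diameter of the tasks' hidden representations, using Jung's theorem. Their rate-distortion statement concerns a random task index. Störk (2026) relates the floor of the summed quadratic loss to subspace overlap. Neither result gives the decay of the excess with the bit budget.

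**Quantizing for a downstream objective.** Loss relative to an unquantized optimum is the criterion of goal-oriented quantization (Zou et al., 2023). Chen et al. (2026) study Gaussian sources under separate distortion constraints on their components. Martinian et al. (2008) show that information about the distortion measure is often as useful at the encoder alone as at both ends. The same phenomenon occurs here, since only the encoder knows which directions are sensitive.

**Ancestry of the tools.** Volume converses and random codebooks are classical (Zador, 1982; Gray and Neuhoff, 1998). The separation of a maximum of smooth functions into kinked and smooth directions is the $\mathcal{VU}$-decomposition of Lemaréchal et al. (2000). Exponential smoothing of a maximum is standard (see Nesterov, 2005). Lemma 3 uses the averaging argument of Stein (1956). Proposition 9 compensates rounding errors in the remaining coordinates, as GPTQ does (Frantar et al., 2023). What is new here is the invariant $m$ and the two-sided estimates in terms of it.

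## 3 Problem Setup and Preliminaries

**Tasks and distortion.** An *arrangement* $\boldsymbol V=(V_1,\dots,V_T)$ is a tuple of nonzero subspaces of $\mathbb R^d$, possibly of different dimensions. Curvatures $\boldsymbol H$ on $\boldsymbol V$ are matrices $H_t\succeq0$ with range $V_t$. A tuple $\tau$ is *admissible* if $\tau_t^\top H_t\tau_t\le B^2$ for all $t$. Put
$$D_t(w)=(w-\tau_t)^\top H_t(w-\tau_t),\qquad F_\tau=\min_w\max_tD_t(w),\qquad X_\tau(w)=\max_tD_t(w)-F_\tau .$$
Projecting $\tau_t$ onto $V_t$ changes none of these, so it is immaterial whether $\tau_t\in V_t$ is required. Taking $w=0$ shows $F_\tau\le B^2$.

**Rate-$R$ merging codes.** Let $M=2^R$ be a positive integer. As in Pathak and Garg, both ends know $\boldsymbol H$ and may share randomness. An optimal encoder sends the index of the best decoder output. A code is therefore a random set $\mathcal C$ of at most $M$ points, independent of $\tau$. Define
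$$\mathcal E(\boldsymbol H,R)=\inf_{\mathcal C}\sup_{\tau\text{ admissible}}\mathbb E\min_{w\in\mathcal C}X_\tau(w),\qquad \mathcal E^\star(\boldsymbol V,R)=\sup_{\boldsymbol H\text{ on }\boldsymbol V}\mathcal E(\boldsymbol H,R).$$
When the floor vanishes, these are minimax values of the distortion itself.

Some such separation of geometry and floor is needed. If total distortion is maximized over all geometries, as in equation (3) of Pathak and Garg, the value is $B^2$ at every rate once $T\ge2$. To see this, take $H_1=H_2$ and $\tau_1=-\tau_2$ of radius $B$.

**Key derived quantities.** A *relation* is a tuple $(v_t)\in\prod_tV_t$ with $\sum_tv_t=0$. Its *rank* is $\dim\operatorname{span}(v_1,\dots,v_T)$. Task $t$ is *isolated* if $v_t=0$ in every relation, and *coupled* otherwise. Set
$$n=d_{\rm eff}=\dim\sum_tV_t,\qquad k=\text{largest rank of a relation},\qquad f=\sum_{t\text{ isolated}}\dim V_t,$$
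$$m=\max(n,\;n-f+k).\tag{1}$$
The subspaces are independent exactly when $k=0$.

**The distribution $P^\star$.** Given $\boldsymbol H$, the prior of Pathak and Garg sets $\tau_t=B(H_t^+)^{1/2}u_t$, with the $u_t$ independent and uniform on the unit spheres of the $V_t$. Write $\mathcal E_P(\boldsymbol H,R)\le\mathcal E(\boldsymbol H,R)$ for the least mean excess under this prior.

**Problem 1.** Determine $\mathcal E^\star$ up to absolute constants, and determine the exponent of $\mathcal E_P$ for independent and for shared subspaces.

**Normalizations.** All proofs take $B=1$ and identify $\sum_tV_t$ with $\mathbb R^n$. For invertible $L$, the substitution
$$H_t\mapsto LH_tL^\top,\qquad V_t\mapsto LV_t,\qquad w\mapsto L^{-\top}w,\qquad\tau_t\mapsto L^{-\top}\tau_t$$
preserves all distortions and the numbers $n,k,f$. Let $W_c$ and $W_i$ be the spans of the coupled and of the isolated subspaces. The definition of isolation gives $\mathbb R^n=W_c\oplus W_i$ and $\dim W_i=f$. One may therefore assume $W_c\perp W_i$.

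Write $|\cdot|$ for the Euclidean norm, $\Pi_G$ for the orthogonal projector onto $G$, and $\omega_j$ for the volume of the Euclidean unit $j$-ball. Zero-dimensional volumes equal 1. Let $K$ be the unit ball of the norm $\|h\|=\max_t(h^\top H_th)^{1/2}$. With $g_t(w)=H_t(w-\tau_t)\in V_t$,
$$D_t(w+h)=D_t(w)+2\langle g_t(w),h\rangle+h^\top H_th,\qquad|\langle g_t(w),h\rangle|\le D_t(w)^{1/2}\|h\|.\tag{2}$$
By the triangle inequality, $\max_tD_t(w)\le1$ implies $w\in2K$.

## 4 Lower Bound

The proof has three parts. A small set of near-optimal merges forces a large codebook (§4.1). A relation produces such a set, and suitable curvatures make its volume estimate dimension-free (§4.2). The two facts are combined in §4.3.

### 4.1 From volume to excess

**Lemma 1 (Small-ball converse).**

*(a) Suppose a prior on admissible tuples satisfies $\Pr\{X_\tau(w)\le\varepsilon\}\le\Lambda\varepsilon^{q/2}$ for all $w$ and all $\varepsilon>0$. Then every code has mean excess at least $\frac q{q+2}(\Lambda M)^{-2/q}$.*

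*(b) Suppose $\tau^0$ is admissible for a radius $a\in[0,1)$ and $\operatorname{vol}\{X_{\tau^0}\le\varepsilon\}\le\Gamma\varepsilon^{q/2}\operatorname{vol}K$ for all $\varepsilon>0$. Then such a prior exists with $\Lambda=(1-a)^{-n}\Gamma$.*

*Proof.* For (a), condition on the codebook. By the union bound, the excess exceeds $\varepsilon$ with probability at least $(1-M\Lambda\varepsilon^{q/2})_+$. Integrate over $\varepsilon$.

For (b), set $\tau_t=\tau_t^0+Y$ for all $t$, with $Y$ uniform on $(1-a)K$. This tuple is admissible, and $X_\tau(w)=X_{\tau^0}(w-Y)$. ∎

### 4.2 The hard instance of a relation

In this subsection no task is isolated, so $k\ge1$ and $m=n+k$. On the vector space of relations, each of the conditions "rank $k$" and "$v_t\ne0$" holds off the zero set of a nonzero polynomial. Fix a relation that satisfies all of them, and let $G=\operatorname{span}(v_t)$. For $\ell\in(0,\infty)^T$ put
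$$Q_\ell=\{y\in G:\langle v_t,y\rangle\le\ell_t\text{ for all }t\}.$$
This polytope contains a neighborhood of $0$ in $G$. It is bounded, because the $v_t$ span $G$ and sum to zero.

Given $\boldsymbol H$, define
$$\ell_t=(v_t^\top H_t^+v_t)^{1/2},\qquad O=\Big\{z\in G^\perp:\sum_t\ell_t\,z^\top H_tz\le\sum_t\ell_t\Big\},\qquad\Gamma(\boldsymbol H)=\frac{\operatorname{vol}_kQ_\ell\cdot\operatorname{vol}_{n-k}O}{\operatorname{vol}K}.$$

**Lemma 2 (A relation adds its rank to the dimension).** *For every $\boldsymbol H$ on $\boldsymbol V$,*
$$\mathcal E(\boldsymbol H,R)\ge\tfrac12\,\big(2^n\Gamma(\boldsymbol H)\big)^{-2/m}\,B^2\,2^{-2R/m}.$$

*Proof.* Take $\tau_t^0=-H_t^+v_t/(2\ell_t)$, which has radius $1/2$. Then
$$D_t(h)=\tfrac14+\langle v_t,h\rangle/\ell_t+h^\top H_th,\qquad\sum_t\ell_t\big(D_t(h)-\tfrac14\big)=\sum_t\ell_t\,h^\top H_th\ge0.$$
So the floor is $1/4$, attained at $h=0$. If $X_{\tau^0}(h)\le\varepsilon$, the first identity gives $\Pi_Gh\in\varepsilon Q_\ell$. The second confines $h$ to the ellipsoid $\sum_t\ell_th^\top H_th\le\varepsilon\sum_t\ell_t$.

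Every section of this ellipsoid parallel to $G^\perp$ has volume at most that of the central section $\sqrt\varepsilon\,O$. By Fubini's theorem,
$$\operatorname{vol}\{X_{\tau^0}\le\varepsilon\}\le\varepsilon^{k+(n-k)/2}\,\Gamma(\boldsymbol H)\operatorname{vol}K.$$
Apply Lemma 1 with $a=1/2$ and $q=m\ge2$. ∎

**Lemma 3 (Hard curvatures).** *After a linear change of coordinates, $\inf_{\boldsymbol H\text{ on }\boldsymbol V}(2^n\Gamma(\boldsymbol H))^{2/m}\le8\pi e$.*

*Proof.* *Step 1 (split the complement of $G$).* Let $N=n-k$. Choose $N$ vectors from $\bigcup_tV_t$ that form a basis modulo $G$, and assign each to a subspace containing it. Apply a linear map that fixes $G$ pointwise and sends these vectors to an orthonormal basis of $G^\perp$. Now $G^\perp$ is an orthogonal sum of subspaces $Z_t\subseteq V_t$, whose dimensions $n_t\ge0$ sum to $N$.

*Step 2 (recenter the polytope).* Put $\mu_t=(n_t+k/T)/n$ and $Q=Q_\mu$. The function $x\mapsto\operatorname{vol}_k(Q\cap(x-Q))$ is supported on $2Q$ and has integral $(\operatorname{vol}_kQ)^2$. Hence for some $c\in Q$, the symmetric set $S=(Q-c)\cap(c-Q)$ has volume at least $2^{-k}\operatorname{vol}_kQ$.

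Set $\lambda_t=\mu_t-\langle v_t,c\rangle/2\ge\mu_t/2$, so that $Q_\lambda=Q-c/2$. Since $Q$ is convex and contains $0$ and $c+S$, it contains $(c+S)/2$. Thus $S/2\subseteq Q_\lambda$, and
$$\sum_t\lambda_t=1,\qquad\lambda_t>\frac{n_t}{2n},\qquad\operatorname{vol}_k(Q_\lambda\cap-Q_\lambda)\ge4^{-k}\operatorname{vol}_kQ_\lambda.\tag{3}$$

*Step 3 (choose the curvatures).* For $\eta>0$ let
$$H_t^\eta=\lambda_t^{-2}v_tv_t^\top+\Pi_{Z_t}+\eta\,\Pi_{V_t},$$
which has range $V_t$. The formula $\ell_t^2=\sup_{0\ne h\in V_t}\langle v_t,h\rangle^2/h^\top H_t^\eta h$ gives $\ell_t\le\lambda_t$. Testing $h=v_t$ shows that $\ell_t\to\lambda_t$ as $\eta\downarrow0$.

Since $\sum_tH_t^0\succ0$, the volumes of $K$ and $O$ converge to those of
$$K^0=\{(y,z):\lambda_t^{-2}\langle v_t,y\rangle^2+|z_t|^2\le1\text{ for all }t\},\qquad O^0=\Big\{z:\sum_t\lambda_t|z_t|^2\le1\Big\}.$$
Here $y\in G$, $z\in G^\perp$ and $z_t=\Pi_{Z_t}z$.

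*Step 4 (compare volumes).* The body $\sqrt2K^0$ contains the product of $Q_\lambda\cap-Q_\lambda$ with the unit balls of the $Z_t$. An inscribed cube gives $\omega_j\ge(4/j)^{j/2}$. By (3), with products over the tasks having $n_t>0$,
$$\operatorname{vol}K^0\ge2^{-n/2}4^{-k}\operatorname{vol}_kQ_\lambda\prod_t(4/n_t)^{n_t/2},\qquad\operatorname{vol}_NO^0\le\omega_N\prod_t(2n/n_t)^{n_t/2}.$$
For $N\ge1$ one has $\omega_N\le(2\pi e/N)^{N/2}$ and $(n/N)^N\le e^k$. Therefore
$$\lim_{\eta\downarrow0}\Gamma(\boldsymbol H^\eta)\le2^{n/2}4^k\,\omega_N(n/2)^{N/2}\le2^{n/2}4^k(\pi e)^{N/2}e^{k/2},$$
and this also holds for $N=0$. The limit of $(2^n\Gamma)^2$ is thus at most $(8\pi e)^N(128e)^k\le(8\pi e)^{N+2k}=(8\pi e)^m$. ∎

### 4.3 Main lower bound

**Theorem 4 (Lower bound, every arrangement).** *For every $\boldsymbol V$ and every rate $R$,*
$$\mathcal E^\star(\boldsymbol V,R)\ge\tfrac1{137}B^2\,2^{-2R/m}.$$
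*For each $\boldsymbol H$ on $\boldsymbol V$ there is $c(\boldsymbol H)>0$ such that $\mathcal E(\boldsymbol H,R)\ge c(\boldsymbol H)B^22^{-2R/m}$ for all $R$. If $m=n$, one may take $c(\boldsymbol H)=n/(n+2)\ge1/3$.*

*Proof.* If $m=n$, apply Lemma 1 with $\tau^0=0$ and $a=0$. In this case $\{X_{\tau^0}\le\varepsilon\}=\sqrt\varepsilon K$, so $q=n$ and $\Gamma=1$.

Otherwise $m=n-f+k$ and $k\geq1$. Restrict to inputs with $\tau_t=0$ for all isolated tasks. The floor then equals the floor of the coupled tasks alone, because the $W_i$-component of $w$ can be set to zero. Deleting the isolated tasks therefore cannot increase the excess.

The remaining arrangement spans $n-f$ dimensions, has the same relations, and has no isolated task. Its value of $m$ is unchanged. Lemmas 2 and 3 apply to it, and $16\pi e<137$. ∎

## 5 Matching Upper Bound

### 5.1 Algorithm

The shared seed specifies a codebook consisting of $0$ and $M-1$ independent uniform points of $2K$.

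**Encoder.** Send the index of a codeword that minimizes $\max_tD_t$.

**Decoder.** Output that codeword.

The case $m=1$ is a single task of rank one. There a uniform $M$-level quantizer is used instead, and its distortion is at most $M^{-2}$.

### 5.2 Achievability guarantee

The optimality conditions at a best merge give a relation among the gradients of the tasks with positive multipliers. A bound that is uniform in $\tau$ must also control the other tasks, which may be active or arbitrarily close to active. The next lemma controls all of them at once.

**Lemma 5 (A center with few gradient directions).** *For every $\tau$, the function $\max_tD_t$ has a minimizer $w^\circ$ at which the $T$ vectors $g_t(w^\circ)$ span at most $k$ dimensions, and $g_t(w^\circ)=0$ for every isolated task.*

*Proof.* For $\beta>0$ let $w_\beta$ minimize the coercive function $\sum_te^{\beta D_t(w)}$. Stationarity says that $\big(e^{\beta D_t(w_\beta)}g_t(w_\beta)\big)_t$ is a relation. All its scalar weights are positive. So the $g_t(w_\beta)$ span at most $k$ dimensions and vanish for isolated tasks. Both properties are closed conditions on $w$.

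Moreover $\max_tD_t(w_\beta)\le F_\tau+(\ln T)/\beta$. Hence $w_\beta$ stays bounded as $\beta\to\infty$, and any limit point is the required minimizer. ∎

**Lemma 6 (Near-optimal merges are plentiful).** *For every admissible $\tau$ and $0<\delta\le1$,*
$$\operatorname{vol}\{X_\tau\le3\delta^2\}\ge\delta^m\operatorname{vol}K.$$

*Proof.* Write $K=K_c\times K_i$ along $W_c\oplus W_i$. Take $w^\circ$ from Lemma 5, and let $G\subseteq W_c$ be the span of the $g_t=g_t(w^\circ)$. Set
$$s=\max(\sqrt{F_\tau},\delta)\in[\delta,1],\qquad\theta=\delta/s,\qquad K_\theta=\{h\in K_c:\Pi_Gh\in\theta\,\Pi_GK_c\}.$$

*Step 1 (volume of the slab).* Let $\phi(y)$ be the volume of the fiber of $K_c$ over $y\in G$. This function is even, and it is log-concave by the Brunn–Minkowski inequality. Hence $\phi(\theta y)\ge\phi(y)$, and
$$\operatorname{vol}K_\theta=\theta^{\dim G}\int_{\Pi_GK_c}\phi(\theta y)\,dy\ge\theta^k\operatorname{vol}K_c.$$

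*Step 2 (distortion on the slab).* For $h\in K_\theta$ there is $h'\in K_c$ with $\Pi_Gh=\theta\,\Pi_Gh'$. By (2), $|\langle g_t,h\rangle|\le\theta\sqrt{F_\tau}\le\delta$. On the set $w^\circ+(\delta K_\theta\times sK_i)$, each coupled task therefore has $D_t\le F_\tau+2\delta^2+\delta^2$. Each isolated task has $g_t=0$ and $D_t(w^\circ)=0$, so on the same set it has $D_t\le s^2\le F_\tau+\delta^2$.

*Step 3 (combine).* This set has volume at least $\delta^{n-f+k}s^{f-k}\operatorname{vol}K$. Use $s\ge\delta$ if $f\ge k$, and $s\le1$ if $f<k$. In both cases the coefficient is at least $\delta^m$. ∎

**Theorem 7 (Matching achievability).** *For every $\boldsymbol H$, every rate $R$ and every admissible $\tau$, the code of §5.1 has expected excess at most $12B^22^{-2R/m}$. Together with Theorem 4,*
$$\boxed{\ \tfrac1{137}B^2\,2^{-2R/m}\ \le\ \mathcal E^\star(\boldsymbol V,R)\ \le\ 12B^2\,2^{-2R/m}.\ }$$
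*If the subspaces are independent, the floor is zero and every $\boldsymbol H$ satisfies*
$$\tfrac n{n+2}B^2\,2^{-2R/n}\le\mathcal E(\boldsymbol H,R)\le4B^2\,2^{-2R/n}.\tag{4}$$

*Proof.* Assume $m\ge2$, since §5.1 covers $m=1$. If $\varepsilon\ge1-F_\tau$, the zero codeword has excess at most $\varepsilon$. For smaller $\varepsilon>0$, the set $\{X_\tau\le\varepsilon\}$ lies in $2K$. By Lemma 6, each random codeword falls in it with probability at least
$$2^{-n}(\varepsilon/3)^{m/2}\ge(\varepsilon/12)^{m/2}.$$
The excess is thus stochastically dominated by $12U^{2/m}$, where $U$ is the minimum of $M-1$ independent uniform variables on $[0,1]$ (with $U=1$ if $M=1$). Since $\mathbb EU=1/M$, Jensen's inequality gives the bound $12M^{-2/m}$.

For independent subspaces every task is isolated. Lemma 5 then gives $F_\tau=0$ and $X_\tau(w)=\|w-w^\circ\|^2$. The hitting probability is exactly $(\varepsilon/4)^{n/2}$, which replaces 12 by 4. ∎

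**Remark 8 (The absolute constants $1/3$ and $4$ in (4) are optimal).** Let $H_t$ project onto the $t$-th axis of $\mathbb R^T$, and let the $\tau_t$ be independent random signs on these axes. A codeword has distortion below 1 for at most one sign pattern, so $\mathcal E\ge1-2^{R-T}$. With $R=T-\lceil\sqrt T\rceil$ and $T\to\infty$, the ratio $\mathcal E/2^{-2R/T}$ tends to 4.

For $n=1$, take a uniformly shifted grid of spacing $\Delta=2/(M-1)$. Almost surely it has $M$ points in $[-1-\Delta/2,1+\Delta/2]$. Its mean squared error is $\Delta^2/12$ on every input in $[-1,1]$. So the ratio tends to $1/3$ as $M\to\infty$.

### 5.3 A deterministic scalar quantizer

The exponent $2/(n+k)$ has a direct reading: $k$ of the $n$ coordinates receive twice as many bits as the rest.

**Proposition 9.** *A deterministic rate-$R$ code based on coordinatewise rounding has excess at most $392\,Tn^3B^22^{-2R/(n+k)}$ on every admissible input. The exponent is optimal whenever $f=0$ or $k=0$.*

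*Proof.* Choose coordinates with $\sum_tH_t=I$. Then $\|h\|\le|h|$, and the center of Lemma 5 has $|w^\circ|\le2\sqrt T$. Let $\delta=14\sqrt T\,M^{-1/(n+k)}$, so that the claimed bound is $2n^3\delta^2$. If $\delta>1/n$, the output $0$ meets it. Assume $\delta\le1/n$.

Let $\Phi$ be a $k\times n$ matrix of rank $k$ whose row space contains every $g_t(w^\circ)$. Choose a set $J$ of $k$ columns that maximizes $|\det\Phi_J|$, with $J=\emptyset$ if $k=0$. By Cramer's rule, the entries of $\Phi_J^{-1}\Phi$ are at most 1 in absolute value. The encoder proceeds as follows.

1. Round the coordinates of $w^\circ$ outside $J$ to $\delta\mathbb Z$, with error $x_{J^c}$.
2. Set $x_J=-\Phi_J^{-1}\Phi_{J^c}x_{J^c}$. Then $\Phi x=0$ and $|x_i|\le n\delta/2$ for all $i$.
3. Round the $J$-coordinates of $w^\circ+x$ to $\delta^2\mathbb Z$, with error $x'$.

By (2), the excess is at most $2|x'|+|x+x'|^2\le\sqrt n\,\delta^2+n^3\delta^2\le2n^3\delta^2$. Every output coordinate has absolute value at most $3\sqrt T$. Counting the choices of $J$, there are at most $2^n(7\sqrt T)^n\delta^{-(n+k)}\le M$ outputs. If $f=0$ or $k=0$, then $m=n+k$, and Theorem 4 gives optimality of the exponent. ∎

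## 6 The Stiefel and Shared-$V$ Regimes

Throughout this section every $V_t$ has dimension $r$.

### 6.1 The minimax exponent

**Proposition 10.** *If $T\ge2$ tasks share one subspace, then $m=r+\min(T-1,r)$. If the $V_t$ are drawn independently and uniformly in $\mathbb R^d$, then almost surely $m=Tr$ for $Tr\le d$, and $m=d+\min(T-1,d)$ for $Tr>d$.*

*Proof.* Always $k\le\min(T-1,n)$. On a shared subspace, take $v_1,\dots,v_{T-1}$ generic and $v_T=-\sum_{t<T}v_t$. This relation attains the bound and has no zero entry, so $f=0$.

Random subspaces are the column spaces of the $d\times r$ blocks of a Gaussian matrix $U=[U_1|\cdots|U_T]$. They are almost surely independent if $Tr\le d$.

Suppose $Tr>d$, and put $j=\min(T-1,d)$. As above, choose nonzero $v_t\in\mathbb R^d$ with sum zero and rank $j$. Since $j+T(r-1)\ge d$, there is a matrix $U^0$ of rank $d$ whose $t$-th block has first column $v_t$. Let $z^0$ be the indicator vector of these columns, and define
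$$z(U)=\det(UU^\top)z^0-U^\top\operatorname{adj}(UU^\top)Uz^0.$$
Then $Uz(U)=0$, so $(U_tz_t(U))_t$ is a relation that depends polynomially on $U$. At $U^0$ it is a nonzero multiple of $(v_t)$. For almost every $U$ it therefore has rank $j$ and no zero entry. Hence $n=d$, $k=j$ and $f=0$. ∎

### 6.2 The exponent under $P^\star$

The prior $P^\star$ is supported on a product of ellipsoidal surfaces, so its exponent can differ from the minimax exponent.

**Theorem 11.** *Let $T,r\ge2$.*

*(a) If the subspaces are independent and $q=T(r-1)$, then*
$$\tfrac12B^22^{-2R/q}\le\mathcal E_P(\boldsymbol H,R)\le\pi^2B^22^{-2R/q}.$$

*(b) If all tasks share one subspace, then $\mathcal E_P(\boldsymbol H,R)=\Theta(B^22^{-2R/q})$, with constants depending on $\boldsymbol H$ but not on $R$, where*
$$q=\begin{cases}r+T-1,&T\le r,\\2r-1,&T>r\text{ and }H_1=\dots=H_T,\\2r,&\text{otherwise.}\end{cases}$$

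*Proof of (a).* In suitable coordinates $w=(w_t)\in(\mathbb R^r)^T$ and $D_t(w)=|w_t-u_t|^2$. A ball of radius $\delta<1$ meets the unit sphere inside a cap of angular radius $\arcsin\delta$. This cap has area $\int_{|x|\le\delta}(1-|x|^2)^{-1/2}dx$, with $x\in\mathbb R^{r-1}$. Rescaling $x$ shows that its probability is at most $\delta^{r-1}$. So Lemma 1(a) applies with $\Lambda=1$.

Conversely, a cap of angular radius $\delta\le\pi$ has probability at least $(\delta/\pi)^{r-1}$, because $\sin(sx)\ge s\sin x$ for $s\in[0,1]$ and $x\in[0,\pi]$. Draw $M$ codewords independently and uniformly from the product of spheres. Each has distortion at most $\varepsilon\le\pi^2$ with probability at least $(\varepsilon/\pi^2)^{q/2}$. Conclude by Jensen's inequality as in Theorem 7. ∎

*Proof of (b).* Work in $\mathbb R^r$, where each $H_t\succ0$ and the minimizer $w^\circ$ is unique. The vectors $b_t=H_t\tau_t$ are independent, with smooth positive densities on $\mathcal S_t=\{b:b^\top H_t^{-1}b=1\}$. On this support,
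$$D_t(w)=1+w^\top H_tw-2\langle b_t,w\rangle,\qquad2\langle g_t(w),w\rangle=D_t(w)-1+w^\top H_tw.\tag{5}$$
A point minimizes $\max_tD_t$ exactly when some convex combination of its active gradients is zero.

*Step 1 (upper bound).* Theorem 7 and Proposition 10 cover the first and third cases. In the second, normalize $H_t=I$. Averaging the second identity of (5) with the optimal multipliers gives $F_\tau=1-|w^\circ|^2$. Hence $2\langle g_t(w^\circ),w^\circ\rangle=D_t(w^\circ)-F_\tau\le0$ for all $t$.

If $w^\circ=0$, the zero codeword is optimal. Otherwise, for $\delta\le1$, consider the points $w^\circ+s\,w^\circ/|w^\circ|+y$ with $0\le s\le\delta$, $y\perp w^\circ$ and $|y|\le\delta^2$. By (2) they have excess at most $4\delta^2$, and they fill a volume $\omega_{r-1}\delta^{2r-1}$. Using this in place of Lemma 6 in the proof of Theorem 7 gives $O(M^{-2/(2r-1)})$.

The remaining steps prove the lower bound. Put $j=q-r\ge1$.

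*Step 2 (a starting configuration).* There are a unit vector $\nu$, a set $A$ of $j+1$ tasks, and points $p_t\in\mathcal S_t\cap\nu^\perp$ for $t\in A$, with the following properties. Here $\kappa_t=\nu^\top H_t\nu$.

- (i) $\sum_{t\in A}\mu_tp_t=0$ for some positive weights $\mu_t$.
- (ii) The points $(p_t,\kappa_t)\in\nu^\perp\times\mathbb R$ are affinely independent.

Every ray from the origin meets each $\mathcal S_t$. If $j\le r-1$, take any $\nu$ and $A$, and place the $p_t$ on the rays through the vertices of a $j$-simplex centered at $0$ in $\nu^\perp$. Up to scale they have a single linear dependence, which is positive. This gives (i) and (ii).

If $j=r$, the $H_t$ are not all equal. Choose $\nu$ and $A$ so that $\kappa_t$ is not constant on $A$, and let $t_-$ and $t_+$ attain its minimum and maximum there. Take the $r$ rays through the vertices of an $(r-1)$-simplex centered at $0$ in $\nu^\perp$. Put $p_{t_-}$ and $p_{t_+}$ on the first ray, and one further point on each other ray.

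The linear dependences of the $p_t$ form a plane. It is spanned by two probability vectors $\mu^\pm=\theta_\pm\mathbf 1_{t_\pm}+(1-\theta_\pm)\bar\mu$, where $0<\theta_\pm<1$ and $\bar\mu$ is a positive probability vector on the other $r-1$ tasks of $A$. Their sum gives (i). The dependences with coefficient sum zero are the multiples of $\mu^+-\mu^-$. Also $\langle\mu^-,\kappa\rangle\le\langle\bar\mu,\kappa\rangle\le\langle\mu^+,\kappa\rangle$, with at least one inequality strict. This gives (ii).

*Step 3 (move the center off the origin).* Let $\sigma>0$ be small, $w^0=\sigma\nu$, and $\gamma\in[\min_A\kappa_t,\max_A\kappa_t]$. For $t\in A$ set
$$g_t=\alpha_tp_t+\tfrac\sigma2(\kappa_t-\gamma)\nu,\qquad b_t^0=H_tw^0-g_t.$$
At $\sigma=0$, the condition $b_t^0\in\mathcal S_t$ reads $\alpha_t^2=1$. The implicit function theorem gives a continuous solution $\alpha_t(\sigma,\gamma)=1+O(\sigma)$, uniformly in $\gamma$. By the intermediate value theorem, choose $\gamma$ with $\sum_A(\mu_t/\alpha_t)(\kappa_t-\gamma)=0$.

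Then $\sum_A\lambda_t^0g_t=0$ for the positive probability vector $\lambda_t^0\propto\mu_t/\alpha_t$. The $g_t$ are the images of $(\alpha_tp_t,\kappa_t)$ under an invertible affine map, so they are affinely independent for small $\sigma$. By (5), $D_t(w^0)=1-\gamma\sigma^2$ for all $t\in A$.

For $t\notin A$ take $\tau_t=\nu/\sqrt{\kappa_t}$. Then $D_t(w^0)=(1-\sigma\sqrt{\kappa_t})^2<1-\gamma\sigma^2$ for small $\sigma$. The resulting input $b^0$ has minimizer $w^0$ and active set $A$.

*Step 4 (a submersion).* Fix $t_0\in A$. For $b\in\prod_t\mathcal S_t$ and $\lambda\in\mathbb R^A$ with $\sum_A\lambda_t=1$, define
$$\Psi_w(b,\lambda)=\Big(\big(D_t(w)-D_{t_0}(w)\big)_{t\in A\setminus\{t_0\}},\ \sum_{t\in A}\lambda_tg_t(w)\Big)\in\mathbb R^j\times\mathbb R^r.$$
The claim is that the differential of $\Psi_{w^0}$ at $(b^0,\lambda^0)$ is onto for small $\sigma$. A linear functional of $\Psi_{w^0}$ has the form $\frac12\sum_Aa_tD_t(w^0)+\langle\xi,\sum_A\lambda_tg_t(w^0)\rangle$ with $\sum_Aa_t=0$. Suppose it is stationary at $(b^0,\lambda^0)$.

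Varying $\lambda$ shows that $\langle\xi,g_t\rangle$ is constant on $A$. The constant is zero because $\sum_A\lambda_t^0g_t=0$. The normal to $\mathcal S_t$ at $b_t^0$ is $\tau_t$, so varying $b_t$ gives scalars $c_t$ with
$$a_tw^0+\lambda_t^0\xi=c_t\tau_t\qquad(t\in A).\tag{6}$$
Take the inner product of (6) with $g_t$. Since $\langle w^0,g_t\rangle=O(\sigma^2)$ and $\langle\tau_t,g_t\rangle=-1+O(\sigma)$, this yields $c_t=O(\sigma^2|a|)$. Summing (6) over $A$ gives $|\xi|=O(\sigma^2|a|)$. Then (6) gives $\sigma|a|=O(\sigma^2|a|)$. For small $\sigma$ this forces $a=0$ and $\xi=0$, proving the claim.

Fix such a $\sigma$. Apply the local normal form of a submersion, with $w$ as a parameter. It gives a neighborhood $\mathcal N$ of $(b^0,\lambda^0)$ with the following property. For all $w$ near $w^0$, the image under $\Psi_w$ of $(P^\star\otimes\text{Lebesgue})|_{\mathcal N}$ has a density bounded independently of $w$.

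*Step 5 (small-ball estimate).* As $b\to b^0$, the unique minimizer $w^\circ(b)$ tends to $w^0$, and the tasks outside $A$ remain inactive. The optimal multipliers $\lambda(b)$ tend to $\lambda^0$, by affine independence of the $g_t$. Choose a neighborhood $\Omega$ of $b^0$ on which $w^\circ(b)$ and $(b,\lambda(b))$ stay in compact subsets of the neighborhoods of Step 4, and on which the $\lambda_t(b)$, $t\in A$, are bounded away from zero. For $b\in\Omega$, (2) gives
$$\sum_{t\in A}\lambda_t(b)\big(D_t(w)-F_\tau\big)=(w-w^\circ)^\top\Big(\sum_{t\in A}\lambda_t(b)H_t\Big)(w-w^\circ)\ge0.$$

Suppose $X_\tau(w)\le\varepsilon$, so that each $D_t(w)-F_\tau\le\varepsilon$. The identity gives $|w-w^\circ|=O(\sqrt\varepsilon)$ and $|D_t(w)-F_\tau|=O(\varepsilon)$ for $t\in A$. For small $\varepsilon$, it follows that $w$ lies in the neighborhood of Step 4. Moreover, for every $\lambda$ within $\sqrt\varepsilon$ of $\lambda(b)$, the pair $(b,\lambda)$ lies in $\mathcal N$, and $\Psi_w(b,\lambda)$ lies in a fixed box of volume $O(\varepsilon^{j+r/2})$. These $\lambda$ have measure $\omega_j\varepsilon^{j/2}$. By Fubini's theorem and Step 4,
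$$\sup_wP^\star\{b\in\Omega,\ X_\tau(w)\le\varepsilon\}=O(\varepsilon^{(r+j)/2})=O(\varepsilon^{q/2}).$$

Take $\varepsilon=cM^{-2/q}$ with $c>0$ small. By the union bound, any $M$ codewords leave excess above $\varepsilon$ with probability at least $P^\star(\Omega)/2>0$. ∎

**Comparison with the earlier claims.** Part (b) gives the slope of $\log_2\mathcal E_P$ against $R/r$. For $T=r=3$ it is $-6/5$. The steeper slope $-1.45$, measured by Pathak and Garg at $R\le18$, therefore cannot persist at high rate.

Part (a) corrects the $\Theta(2^{-2R/(Tr)})$ statement under $P^\star$ in their Theorem 4. Each sphere has only $r-1$ degrees of freedom, so that order holds under $P^\star$ only while $R=O(Tr^2)$. By (4), it holds at all rates for worst-case inputs.

## 7 Discussion and Limitations

**Dependence on the curvatures.** The upper constant in Theorem 7 is uniform over $\boldsymbol H$. When $m>n$, the lower constant for an individual $\boldsymbol H$ cannot in general be uniform. Take $n=1$, $H_1=1$ and $H_2=\eta^2\le1$, so that $m=2$. Quantizing $\tau_1$ uniformly gives $D_1\le M^{-2}$ and $|w-w^\circ|\le3$. Hence $\mathcal E\le M^{-2}+15\eta$, which can be far below $M^{-1}$.

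Lemma 2 nevertheless gives an explicit constant in natural cases. For shared projectors with $2\le T\le r+1$, let the $v_t$ be the unit vertices of a regular simplex. Then $Q_\ell$ has circumradius $k=T-1$, so $\Gamma\le k^k\omega_k\omega_{r-k}/\omega_r\le2^{r/2}k^k$. This gives $c(\boldsymbol H)\ge\frac1{16}k^{-2k/(r+k)}$, which is bounded below when $T\log T=O(r)$.

**Open questions.** The constants $1/137$ and $12$ have not been optimized. It is open whether a polynomial-time code attains an absolute constant for every arrangement. Under $P^\star$ with partial overlap, Theorem 7 gives an upper bound, but the exact exponent is not determined here. No claim is made about cross-entropy loss or about trained adapters.

## References

Y. Cao, D. Ran, Y. Guo, M. Wu, S. Chen, L. Li, W. Yang, and T. Xie. An empirical study and theoretical explanation on task-level model-merging collapse. arXiv:2603.09463, 2026.

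S. Chen, J. Gao, Y. Shi, Y. Wu, G. Caire, H. V. Poor, and W. Zhang. On the Gaussian-quadratic rate-distortion function for vector sources with individual distortion constraints. arXiv:2607.09545, 2026.

E. Frantar, S. Ashkboos, T. Hoefler, and D. Alistarh. GPTQ: Accurate post-training quantization for generative pre-trained transformers. In *ICLR*, 2023.

R. M. Gray and D. L. Neuhoff. Quantization. *IEEE Transactions on Information Theory*, 44(6), 1998.

C. Lemaréchal, F. Oustry, and C. Sagastizábal. The $\mathcal U$-Lagrangian of a convex function. *Transactions of the American Mathematical Society*, 352, 2000.

E. Martinian, G. W. Wornell, and R. Zamir. Source coding with distortion side information. *IEEE Transactions on Information Theory*, 54(10), 2008.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 103, 2005.

S. Pathak and S. Garg. A rate-distortion function for model merging. Preprint, May 2026.

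S. Stein. The symmetry function in a convex body. *Pacific Journal of Mathematics*, 6, 1956.

J. Störk. Interference and retention in continual learning. arXiv:2607.09202, 2026.

P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28(2), 1982.

A. Zandieh, M. Daliri, M. Hadian, and V. Mirrokni. TurboQuant: Online vector quantization with near-optimal distortion rate. arXiv:2504.19874, 2025.

H. Zou, C. Zhang, S. Lasaulce, L. Saludjian, and H. V. Poor. Goal-oriented quantization: Analysis, design, and application to resource allocation. *IEEE Journal on Selected Areas in Communications*, 41(1), 2023.
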